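# A SHORT, COORDINATE FREE PROOF THAT ITERATIVE HARD THRESHOLDING IS NEAR OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that is close to a sparse vector can be estimated from few noisy linear measurements. Blumensath and Davies showed that Iterative Hard Thresholding does this with near optimal accuracy in a logarithmic number of iterations. We give a self-contained proof of their theorem that consists of one second moment calculation, one completion of the square and an induction. It uses no support sets, no eigenvalue or cross-term estimates and no sorting of coefficients into blocks. The restricted isometry property enters only through its definition. The proof also gives a smaller error constant under a weaker hypothesis, and it applies unchanged to arbitrary dictionaries.

**Index Terms**— Compressed Sensing, Iterative Hard Thresholding, Restricted Isometry Property, Maurey's Empirical Method

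## 1. INTRODUCTION

In compressed sensing [1], [2], an unknown vector $\mathbf{x}\in\mathbb{R}^N$ is to be estimated from

$$\mathbf{y}=\Phi\mathbf{x}+\mathbf{e},\tag{1}$$

where $\Phi\in\mathbb{R}^{M\times N}$ has fewer rows than columns and $\mathbf{e}$ is noise. This is possible for suitable $\Phi$ when $\mathbf{x}$ is close to a $K$-sparse vector, meaning one with at most $K$ non-zero entries. Iterative Hard Thresholding ($IHT_K$) starts from $\mathbf{x}^{[0]}=\mathbf{0}$ and computes

$$\mathbf{x}^{[n+1]}=H_K\big(\mathbf{x}^{[n]}+\Phi^T(\mathbf{y}-\Phi\mathbf{x}^{[n]})\big),\tag{2}$$

where $H_K$ keeps $K$ entries of largest magnitude and sets the others to zero. Ties may be broken in any way.

Blumensath and Davies [3], [4] proved an error bound for (2) that holds for every $\mathbf{x}$ and $\mathbf{e}$. We recall their theorem and the existing proofs in section 3 and state a slightly stronger theorem in section 4. Its proof, in section 5, relies on no result from the literature.

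Two ideas in the proof are borrowed: the comparison of residuals of Garg and Khandekar [8], and Maurey's empirical method [11], in the form used by Oliveira [12]. Our contribution is to show that these two, joined by a short induction, give the whole theorem with its constants and make the usual auxiliary lemmata unnecessary.

## 2. THEORETICAL PRELIMINARIES

The proof uses one property of $\Phi$ and one property of $H_K$.

### 2.1. Conditions on $\Phi$

We use the normalisation of [3]. The matrix $\Phi$ has the restricted isometry property (RIP) of order $s$ if, for some $\beta_s<1$,

$$(1-\beta_s)\|\mathbf{v}\|_2^2\le\|\Phi\mathbf{v}\|_2^2\le\|\mathbf{v}\|_2^2\tag{3}$$

for all $s$-sparse $\mathbf{v}$. We take $\beta_s$ as small as possible. The RIP of order $3K$ implies that of order $2K$, with $\beta_{2K}\le\beta_{3K}$.

### 2.2. Best $K$ term approximations

A $K$-sparse vector has at least $N-K$ zero entries, so its squared distance from a vector $\mathbf{a}$ is at least the sum of the $N-K$ smallest $a_i^2$. Hence

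$$\|H_K(\mathbf{a})-\mathbf{a}\|_2\le\|\mathbf{v}-\mathbf{a}\|_2\quad\text{for all $K$-sparse }\mathbf{v}.\tag{4}$$

We write $\mathbf{x}_K=H_K(\mathbf{x})$ and call $\mathbf{t}=\mathbf{x}-\mathbf{x}_K$ the tail. We also put $\mathbf{r}^{[n]}=\mathbf{x}_K-\mathbf{x}^{[n]}$ and $\tilde{\mathbf{e}}=\mathbf{y}-\Phi\mathbf{x}_K=\Phi\mathbf{t}+\mathbf{e}$. Accuracy is measured in multiples of

$$\epsilon=\|\mathbf{t}\|_2+\frac{\|\mathbf{t}\|_1}{\sqrt K}+\|\mathbf{e}\|_2.\tag{5}$$

## 3. SUPPORT SETS, CROSS TERMS AND RESIDUALS

Three earlier analyses are relevant. They are described here for comparison only.

### 3.1. Support sets

**Theorem 1** ([3, Theorem 5]). *Suppose $\beta_{3K}<1/\sqrt{32}$. For any $\mathbf{x}$ and $\mathbf{e}$, $IHT_K$ reaches an estimate within distance $6\epsilon$ of $\mathbf{x}$ in at most*

$$\big\lceil\log_2(\|\mathbf{x}_K\|_2/\epsilon)\big\rceil\tag{6}$$

*iterations.*

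The original proof splits $\mathbf{r}^{[n]}$ according to the supports of $\mathbf{x}_K$, $\mathbf{x}^{[n]}$ and $\mathbf{x}^{[n+1]}$ and applies three operator norm bounds for sub-matrices of $\Phi$. For the tail it quotes the inequality

$$\|\Phi\mathbf{t}\|_2\le\|\mathbf{t}\|_2+\|\mathbf{t}\|_1/\sqrt K\tag{7}$$

of Needell and Tropp [5, Proposition 3.5]. The standard proof of (7) sorts the entries, cuts them into blocks of size $K$, bounds each block by its predecessor and sums over the blocks.

### 3.2. Cross terms

The simplest proof of theorem 1 known to us is Foucart's [6] (see also [7, Chapter 6]). He expands the square in (4) to obtain

$$\|\mathbf{r}^{[n+1]}\|_2^2\le2\langle(\mathbf{I}-\Phi^T\Phi)\mathbf{r}^{[n]},\mathbf{r}^{[n+1]}\rangle-2\langle\tilde{\mathbf{e}},\Phi\mathbf{r}^{[n+1]}\rangle.\tag{8}$$

The first term on the right involves two different vectors, so (3) does not apply to it directly. A separate lemma bounds it through the norm of $\mathbf{I}-\Phi^T\Phi$ restricted to the union of three supports. The tail is again treated in sorted blocks.

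### 3.3. Residuals

Garg and Khandekar [8] track the residual $\mathbf{y}-\Phi\mathbf{x}^{[n]}$, which avoids cross terms and needs only the RIP of order $2K$. Their method was extended to low rank matrices in [9] and to unions of subspaces by Blumensath [10].

Blumensath's argument is the closest to ours, and our inequality (12) is his (25). His error bound, however, contracts by $\sqrt{2\beta_{2K}/(1-\beta_{2K})}$ per iteration. This is about $0.66$ when $\beta_{2K}$ is near $1/\sqrt{32}$, so it does not give the count (6). His bound is also stated in terms of $\|\tilde{\mathbf{e}}\|_2$, which leaves the tail to be estimated.

## 4. ITERATIVE HARD THRESHOLDING

### 4.1. Main Result

**Theorem 2.** *Suppose $\beta_{2K}\le1/5$. For any $\mathbf{x}$ and $\mathbf{e}$ and every $n\ge0$,*

$$\|\mathbf{x}-\mathbf{x}^{[n]}\|_2\le2^{-n}\|\mathbf{x}_K\|_2+4\epsilon.\tag{9}$$

*In particular, the error is at most $5\epsilon$ as soon as $n\ge\log_2(\|\mathbf{x}_K\|_2/\epsilon)$.*

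This contains theorem 1, whose hypothesis gives $\beta_{2K}\le\beta_{3K}<1/\sqrt{32}<1/5$. It also covers the cases in which (6) degenerates. If $\|\mathbf{x}_K\|_2\le\epsilon$, no iteration is needed, and if $\epsilon=0$, the iterates converge to $\mathbf{x}$.

### 4.2. Comparison to Earlier Proofs

The table lists what each proof of theorem 1 requires once the results it quotes are written out.

| Ingredient | [3] with [5] | [6] with [5] | Section 5 |
|---|---|---|---|
| Unions of supports, sub-matrices | yes | yes | no |
| Operator norm or cross-term bounds derived from the RIP | three | one | none |
| Treatment of the tail | sorted blocks | sorted blocks | one second moment |
| Orthogonality of the sparsity basis | used | used | not used |
| Order of the RIP | $3K$ | $3K$ | $2K$ |

Once its cross-term lemma and (7) are granted, Foucart's argument is about as short as our section 5.2. The saving lies in those two prerequisites. The first disappears, and the second reduces to the single line (10).

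We do not claim the weakest isometry condition. Longer arguments, such as that in [13], prove convergence for much larger isometry constants of order $3K$.

### 4.3. Generality of Main Result

Since the proof does not use the coordinate structure, it also proves the following.

**Corollary 3.** *Let $\mathcal{D}$ be any set of unit vectors in $\mathbb{R}^N$, and call a vector $s$-sparse if it is a linear combination of at most $s$ elements of $\mathcal{D}$. With this meaning of sparsity, suppose that $\beta_{2K}\le1/5$ and that $H_K$ maps each vector to a nearest $K$-sparse vector. Write $\mathbf{x}=\mathbf{x}_K+\mathbf{t}$, where $\mathbf{x}_K$ is any $K$-sparse vector and $\mathbf{t}=\sum_it_i\mathbf{u}_i$ is a finite sum with $\mathbf{u}_i\in\mathcal{D}$. Then (9) holds, with $\sum_i|t_i|$ in place of $\|\mathbf{t}\|_1$ in (5).*

No incoherence is assumed, although $H_K$ may be expensive to compute. The usual block argument fails in this setting, because $K$ coefficients of size $c$ can produce a vector of norm close to $Kc$ rather than $\sqrt Kc$.

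## 5. PROOF OF THE MAIN RESULT

In addition to $\mathbf{r}^{[n]}=\mathbf{x}_K-\mathbf{x}^{[n]}$ and $\tilde{\mathbf{e}}=\mathbf{y}-\Phi\mathbf{x}_K$, we use

- $\mathbf{t}=\sum_it_i\mathbf{u}_i$, the expansion of the tail in the standard basis, and $L=\sum_i|t_i|$,
- $\mathbf{g}=\mathbf{y}-\Phi\mathbf{x}^{[n]}$, the current residual,
- $\mathbf{d}=\mathbf{x}^{[n+1]}-\mathbf{x}^{[n]}$, the current step.

### 5.1. Preliminary lemma

The tail is an average of $K$-sparse vectors, to each of which (3) applies. This is Maurey's device [11], used as in [12, Lemma 5.1].

**Lemma 4.** $\|\tilde{\mathbf{e}}\|_2\le\epsilon$.

*Proof.* We may assume $L>0$. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ be independent, each equal to $L\,\mathrm{sign}(t_i)\mathbf{u}_i$ with probability $|t_i|/L$. Their average $\mathbf{z}$ is $K$-sparse and has mean $\mathbf{t}$. Moreover, $\mathbb{E}\langle\boldsymbol\xi_j,\boldsymbol\xi_k\rangle$ equals $L^2$ if $j=k$ and $\|\mathbf{t}\|_2^2$ otherwise. By convexity and (3),

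$$\|\Phi\mathbf{t}\|_2^2\le\mathbb{E}\|\Phi\mathbf{z}\|_2^2\le\mathbb{E}\|\mathbf{z}\|_2^2\le\|\mathbf{t}\|_2^2+L^2/K.\tag{10}$$

Hence $\|\tilde{\mathbf{e}}\|_2\le\|\Phi\mathbf{t}\|_2+\|\mathbf{e}\|_2\le\epsilon$. $\square$

### 5.2. Proof of the error bound in theorem 2

*Proof.* By (4), $\mathbf{x}^{[n+1]}$ is at least as close to $\mathbf{x}^{[n]}+\Phi^T\mathbf{g}$ as $\mathbf{x}_K$ is. That is, $\|\mathbf{d}-\Phi^T\mathbf{g}\|_2^2\le\|\mathbf{r}^{[n]}-\Phi^T\mathbf{g}\|_2^2$, or

$$\|\mathbf{d}\|_2^2-2\langle\mathbf{g},\Phi\mathbf{d}\rangle\le\|\mathbf{r}^{[n]}\|_2^2-2\langle\mathbf{g},\Phi\mathbf{r}^{[n]}\rangle.\tag{11}$$

The vectors $\mathbf{d}$, $\mathbf{r}^{[n]}$ and $\mathbf{r}^{[n+1]}$ are $2K$-sparse. By (3) we may replace $\|\mathbf{d}\|_2^2$ on the left by $\|\Phi\mathbf{d}\|_2^2$, and $\|\mathbf{r}^{[n]}\|_2^2$ on the right by $\|\Phi\mathbf{r}^{[n]}\|_2^2+\frac15\|\mathbf{r}^{[n]}\|_2^2$. Adding $\|\mathbf{g}\|_2^2$ completes both squares:

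$$\|\mathbf{g}-\Phi\mathbf{d}\|_2^2\le\|\mathbf{g}-\Phi\mathbf{r}^{[n]}\|_2^2+\tfrac15\|\mathbf{r}^{[n]}\|_2^2.\tag{12}$$

Here $\mathbf{g}-\Phi\mathbf{r}^{[n]}=\tilde{\mathbf{e}}$ and $\mathbf{g}-\Phi\mathbf{d}=\tilde{\mathbf{e}}+\Phi\mathbf{r}^{[n+1]}$. So (3), the triangle inequality and lemma 4 give

$$2\|\mathbf{r}^{[n+1]}\|_2\le\sqrt5\,\|\Phi\mathbf{r}^{[n+1]}\|_2\le\sqrt5\,\epsilon+\sqrt{5\epsilon^2+\|\mathbf{r}^{[n]}\|_2^2}.\tag{13}$$

If $\|\mathbf{r}^{[n]}\|_2\le3\epsilon+b$ with $b\ge0$, the right side is at most

$$\sqrt5\,\epsilon+\sqrt{14\epsilon^2+6\epsilon b+b^2}\le(\sqrt5+\sqrt{14})\epsilon+b\le6\epsilon+b,$$

so $\|\mathbf{r}^{[n+1]}\|_2\le3\epsilon+b/2$. Since $\mathbf{r}^{[0]}=\mathbf{x}_K$, induction gives $\|\mathbf{r}^{[n]}\|_2\le3\epsilon+2^{-n}\|\mathbf{x}_K\|_2$. Finally, $\mathbf{x}-\mathbf{x}^{[n]}=\mathbf{r}^{[n]}+\mathbf{t}$ and $\|\mathbf{t}\|_2\le\epsilon$, which proves (9). $\square$

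Corollary 3 has the same proof, because we used only that the $\mathbf{u}_i$ have unit norm, that $\mathbf{x}_K$ and the iterates are $K$-sparse, and that (3) and (4) hold.

## 6. CONCLUSIONS

The guarantee of Blumensath and Davies follows from the nearest point property of hard thresholding together with the definition of the RIP. That definition is applied to four vectors: a random sparse sample of the tail, the step taken by the algorithm, and the errors before and after the step. The resulting proof keeps the original iteration count, lowers the error constant from $6$ to $5$ and replaces the condition $\beta_{3K}<1/\sqrt{32}$ by $\beta_{2K}\le1/5$.
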